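# Gaussian Multiple Access Channels with a One-Bit Quantizer Can Need Exponentially Many Mass Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are derived on the number of mass points of the inputs that achieve the capacity region of a $K$-transmitter Gaussian multiple access channel (MAC) with average power constraints and a quantized output. For the zero-threshold one-bit quantizer, it is shown that if the powers are sufficiently unequal and the noise is sufficiently weak, there are boundary points at which the $k$-th strongest transmitter needs at least $2^{k-1}+1$ mass points, however much time sharing is used. This bound is tight for two transmitters. For four or more, it exceeds the five mass points that Rassouli, Varasteh and Gündüz proved sufficient for two. It is also shown that, for fixed $K$, the number of mass points needed in the worst case over $L$-bin quantizers, powers and noise levels is of order $L^{2^{K-1}}$.

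**Index Terms.** Gaussian multiple access channel, output quantization, capacity region, number of mass points.

## I. Introduction

A receiver with a coarse analog-to-digital converter (ADC) distinguishes only a few output values, so one expects small constellations to be optimal. For a single transmitter this is true. On the power-limited Gaussian channel with an $L$-bin ADC, $L+1$ mass points suffice, and antipodal signaling is optimal for the zero-threshold one-bit ADC [2]. The bound was lowered to $L$ in [3], and a bound of the same kind holds for polar quantizers [4].

For the sum capacity of a discrete MAC, no transmitter needs more letters than the output has [5, Theorem 1]. The rest of the capacity region is less well understood. Rassouli, Varasteh and Gündüz [1] study the two-transmitter Gaussian MAC with a one-bit ADC. Using an extreme-point argument of the type described in [6], they show that a weighted sum of the rates is maximized with at most five mass points for the transmitter with the larger weight and three for the other. These counts are conditional on the time-sharing variable. The two-transmitter channel with Rayleigh fading is treated in [7]. Lower bounds on support size are known for the unquantized amplitude-constrained channel [8], [9], where the capacity grows with the amplitude. We know of no earlier lower bound showing that a quantized Gaussian MAC needs more mass points than it has bins.

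This paper asks how far bounds such as those of [1] can be lowered, and whether they remain small when transmitters are added. For the zero-threshold one-bit ADC, sufficiently unequal powers and sufficiently weak noise, we show that some boundary points need at least $2,3,5,9,17,\ldots$ mass points, listed from the strongest transmitter to the weakest. For two transmitters these numbers are exact. We then construct $L$-bin ADCs for which, at suitable powers and weak noise, the extreme-point argument gives the correct order in $L$ for every fixed $K$.

The mechanism is as follows. When the noise is weak and the sum rate is nearly maximal, the sum of the inputs must keep a certain distance from the threshold. Take this distance as the unit. The strongest transmitter sends $\pm1$. The second is mostly silent, but occasionally sends $\pm2$ to reverse the output. Their sum takes the values $\pm1,\pm3$, so the third uses $0,\pm2,\pm4$, and so on. Entropy has infinite slope at zero, so even the rarest value of the sum is worth reversing sometimes. The main task is to prove that every global optimizer of the limiting nonconvex problem has this form. The benefit of rare symbols is familiar from capacity per unit cost [10] and from one-bit flash signaling [11]. Our passage to the weak-noise limit is a standard $\Gamma$-convergence argument [12].

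Section II describes the model and Section III states the results. The two theorems are proved in Sections IV and V. Section VI lists open questions, and the appendices contain the supporting proofs.

**Notations.** Logarithms are natural, $H_b$ is the binary entropy function, and $Q$ is the standard Gaussian tail function. We write $[m:n]=\{m,\ldots,n\}$, $X^k=(X_1,\ldots,X_k)$ and $S_k=X_1+\cdots+X_k$. The unit mass at $x$ is $\delta_x$, and $F=F_1\cdots F_r$ denotes a product distribution. The number of mass points of $F_k$ means the size $|\operatorname{supp}F_k|$ of its support, which may be infinite. Convergence of distributions is weak convergence. A limit of distributions with at most $n$ mass points has at most $n$ mass points.

## II. System model and preliminaries

There are $K\ge2$ transmitters with average power constraints $P=(P_1,\ldots,P_K)$, all positive. The channel is memoryless, with output

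$$Y=\Gamma(X_1+\cdots+X_K+\sigma Z),\qquad \Gamma(s)=|\{\tau\in\mathcal T:\tau\le s\}|. \tag{1}$$

Here $Z\sim\mathcal N(0,1)$ is independent of the inputs, $\sigma>0$, and $\mathcal T$ is a set of $L-1$ thresholds. The channel of [1] has $K=2$ and $\mathcal T=\{0\}$.

The capacity region $\mathscr C(P,\sigma)$ consists of the nonnegative vectors $R$ such that

$$\sum_{k\in\mathcal I}R_k\le I(X_{\mathcal I};Y\mid X_{\mathcal I^c},U),\qquad \mathcal I\subseteq[1:K], \tag{2}$$

for some $F_U\prod_kF_{X_k|U}$ with $\mathbb E[X_k^2]\le P_k$ for all $k$. Such a distribution is said to *achieve* $R$. The region is compact, and a finite $U$ suffices. This is shown in [1, Proposition 1 and Section IV] for the channel considered there, and the same standard arguments apply to any $K$ and $L$ (see also [13, Chapter 4]). Our lower bounds allow an arbitrary $U$.

For a fixed distribution, (2) defines a polymatroid [14]. Its corner points are $R_k=I(X_k;Y|X^{k-1},U)$ and the analogous points for the other orderings. Every point of the polymatroid is dominated by a convex combination of these corners.

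Let $0=w_0<w_1<\cdots<w_K$. Multiplying the constraint for $\mathcal I=[k:K]$ by $w_k-w_{k-1}$ and adding gives

$$\sum_kw_kR_k\le\sum_kw_kI(X_k;Y|X^{k-1},U), \tag{3}$$

with equality exactly at the corner for the order $1,\ldots,K$.

We also use the following consequence of Fano's inequality. If $Y,Y'$ take values in $[0:L-1]$ and $\Pr\{Y\ne Y'\}\le t\le\frac12$, then for any $W$,

$$|H(Y|W)-H(Y'|W)|\le H_b(t)+t\log(L-1). \tag{4}$$

## III. Main results

We first record an upper bound against which to measure the lower bounds. It is the extreme-point argument of [1], with the power constraints left to the time-sharing variable, and we claim no novelty for it. Let

$$m_1=L,\qquad m_k=1+(L-1)m_1\cdots m_{k-1}.$$

Then $m_{k+1}=m_k^2-m_k+1$, so $m_k\le L^{2^{k-1}}$. Call a product distribution *reduced* if its $k$-th factor has at most $m_k$ mass points for every $k$.

**Lemma 1.** Let $\sigma\ge0$. For a product distribution $F$ with finite second moments, put

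$$\mathbf g(F)=\big(H(Y),H(Y|X^1),\ldots,H(Y|X^K),\mathbb E[X_1^2],\ldots,\mathbb E[X_K^2]\big).$$

Then $\mathbf g(F)$ is a finite convex combination of vectors $\mathbf g(F')$, where each $F'$ is reduced, has its support inside that of $F$, and induces the same output distribution as $F$.

*Proof.* See Appendix A. ∎

**Proposition 1.** Every point of $\mathscr C(P,\sigma)$ is achieved with conditional inputs of at most $m_K$ mass points. If the point maximizes $\sum_kw_kR_k$ for some $0<w_1<\cdots<w_K$, then $m_k$ mass points suffice for transmitter $k$, simultaneously for all $k$.

*Proof.* Apply Lemma 1 for each value of $U$, and include the index of $F'$ in $U$. This preserves the powers and the corner for the order $1,\ldots,K$, which proves the second claim by (3). For the first claim, do the same for each ordering and time-share. ∎

The lower bounds are stated in the following terms.

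**Definition 1.** Let $0<\epsilon<1$. The region $\mathscr C(P,\sigma)$ *$\epsilon$-needs $(n_1,\ldots,n_K)$ mass points* if there are weights $0<w_1<\cdots<w_K$ and $\eta>0$ with the following property. Whenever $R\in\mathscr C(P,\sigma)$ and $\sum_kw_kR_k$ is within $\eta$ of its maximum over the region, every distribution achieving $R$ satisfies

$$\Pr\big\{|\operatorname{supp}F_{X_k|U}|\ge n_k\text{ for all }k\big\}\ge1-\epsilon.$$

Thus, throughout a neighborhood of a boundary point, the large constellations must be used for all but a fraction $\epsilon$ of the time.

We write $P_1\gg P_2\gg\cdots\gg P_K$ to mean that each $P_k$ with $k\ge2$ lies below a suitable positive bound depending only on $K$ and $P_1,\ldots,P_{k-1}$.

**Theorem 1.** Let $K\ge2$, $\mathcal T=\{0\}$ and $P_1\gg P_2\gg\cdots\gg P_K$. For every $\epsilon\in(0,1)$ and all sufficiently small $\sigma$, the region $\mathscr C(P,\sigma)$ $\epsilon$-needs $(n_1,\ldots,n_K)$ mass points, where

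$$n_k=2^{k-1}+1.$$

*Proof.* See Section IV. ∎

For $K=2$ we have $(n_1,n_2)=(m_1,m_2)=(2,3)$. Hence, for unequal positive weights, the bounds of three and five mass points in [1] can be lowered to two and three, and no further. For $K\ge4$, five mass points do not suffice in general.

**Theorem 2.** Let $K\ge2$, $L\ge3$ and $M=\lfloor(L-1)/2\rfloor$. There is an $L$-bin quantizer with the following property. For every $\epsilon\in(0,1)$ there is a nonempty open set of power vectors $P$ such that, for each of them and all sufficiently small $\sigma$, the region $\mathscr C(P,\sigma)$ $\epsilon$-needs $(L,\nu_2,\ldots,\nu_K)$ mass points, where

$$\nu_k=\Big|\Big\{\mathbf v\in\mathbb Z^M:\ \sum_iv_i=0,\ \sum_i|v_i|\le2^{k-1}\Big\}\Big|.$$

*Proof.* See Section V. ∎

Let $\mu(K,L)$ be the least $n$ such that conditional inputs with at most $n$ mass points achieve the whole capacity region for every $L$-bin quantizer, every $P$ and every $\sigma$.

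**Corollary 1.** For $K\ge2$ and $L\ge3$,

$$\Big(\frac{L-2}{2^K}\Big)^{2^{K-1}}\le\mu(K,L)\le L^{2^{K-1}}.$$

*Proof.* The upper bound is Proposition 1. Put $j=2^{K-1}$. If $M\ge j$, choose $j$ coordinates and set half of them to $1$ and half to $-1$. This gives $\nu_K\ge\binom Mj\ge(M/j)^j$. If $M<j$, then $\nu_K\ge1\ge(M/j)^j$. Finally, $M/j\ge(L-2)/2^K$. ∎

In particular, a second transmitter already raises the worst case from $L$ mass points to order $L^2$.

**Remark 1.** The required power ratios and noise levels come from compactness and are not explicit. The theorems concern exact or very nearly exact optimality, and they do not assert a large rate loss for small constellations. Indeed, let $L=2$ and $n\ge2K$. Round each conditional input toward zero, onto the grid formed by $0$ and its quantiles of orders $1/n,\ldots,(n-1)/n$. Each open gap of the grid has probability at most $1/n$, so each rounding changes $Y$ with probability at most $1/n$. By (4), every bound in (2) changes by at most $2H_b(K/n)$.

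## IV. Proof of Theorem 1

We first reduce the question to a noiseless optimization problem. We then describe its maximizers by adding one transmitter at a time.

### A. A noiseless problem

In this subsection the quantizer is arbitrary, except that its thresholds are at least $2$ apart. For $r\in[1:K]$, call $F=F_1\cdots F_r$ *admissible* if it has finite second moments and satisfies:

- **(A1)** $|S_r-\tau|\ge1$ almost surely, for every $\tau\in\mathcal T$.
- **(A2)** $Y_0=\Gamma(S_r)$ is uniform on $[0:L-1]$.

Condition (A1) then holds at every point of the product of the supports. Admissible distributions exist, since $X_1$ can use one point in each bin while the other inputs are zero. For a vector of *prices* $a\in[0,\infty)^r$, define

$$G(F)=\sum_{k=1}^{r-1}H(Y_0|X^k),\qquad J(F;a)=G(F)-\sum_{k=1}^ra_k\mathbb E[X_k^2]. \tag{5}$$

Let $V_r(a)$ be the supremum of $J(F;a)$ over admissible $F$, and let $\mathscr M_r(a)$ be the set of maximizers. The function $V_r$ is finite and nonincreasing in each price. It is lower semicontinuous, being a supremum of affine functions. Appending a silent transmitter shows that

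$$V_r(a',a_r)\ge V_{r-1}(a'). \tag{6}$$

**Lemma 2.** Let $F^{(i)}\to F$ be product distributions, where $F$ satisfies (A1), and let $0\le\sigma_i\to0$. Then the output distribution and the entropies $H(Y|X^k)$ under $(F^{(i)},\sigma_i)$ converge to those of $Y_0$ under $F$.

**Lemma 3.**

(i) If $a\in(0,\infty)^r$, then $\mathscr M_r(a)$ is nonempty. If moreover $a^{(i)}\to a$ and $F^{(i)}\in\mathscr M_r(a^{(i)})$, then a subsequence of $F^{(i)}$ converges to an element of $\mathscr M_r(a)$.

(ii) Suppose that the first $r-1$ entries of $a^{(i)}$ converge to $a'\in(0,\infty)^{r-1}$ and that $a_r^{(i)}\to\infty$. Then $V_r(a^{(i)})\to V_{r-1}(a')$. Every sequence $F^{(i)}\in\mathscr M_r(a^{(i)})$ has a subsequence converging to $F'\delta_0$ for some $F'\in\mathscr M_{r-1}(a')$.

Both lemmas are proved in Appendix B. The next lemma expresses the infinite slope of entropy.

**Lemma 4.** Let $r\ge2$, and let $F$ be admissible with finite support. Assume that $X_1$ has $L$ mass points and that the $L\times L$ matrix $\Pr\{Y_0=y|X_1=x_1\}$ is invertible. Let $x\in\mathbb R$ satisfy $|s'+x-\tau|\ge1$ for every value $s'$ of $S_{r-1}$ and every $\tau\in\mathcal T$. If

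$$\Pr\{\Gamma(s+X_r)=\Gamma(s+x)\}=0$$

for some value $s$ of $S_{r-1}$, then $J(F;a)<V_r(a)$ for every $a\in[0,\infty)^r$.

*Proof.* Replace $F_r$ by $(1-\beta)F_r+\beta\delta_x$ with $\beta>0$ small. This keeps (A1). The matrix changes by $O(\beta)$, so (A2) can be restored by changing the masses of $X_1$ by $O(\beta)$. The second moments change by $O(\beta)$.

The quantity $G$ is a finite sum of terms $-\Pr\{X^k=x^k\}\,q\log q$, where $q=\Pr\{Y_0=y|X^k=x^k\}$. A term with $q>0$ changes by $O(\beta)$, and a term with $q=0$ cannot decrease. For $k=r-1$, at least one $q$ changes from $0$ to $\beta$. Hence $J$ increases by at least $c\beta\log(1/\beta)-O(\beta)$ for some $c>0$, which is positive for small $\beta$. ∎

The following proposition carries lower bounds back to the noisy channel.

**Proposition 2.** Let $a\in(0,\infty)^K$, and suppose that every $F\in\mathscr M_K(a)$ has $|\operatorname{supp}F_k|\ge n_k$ for all $k$. Let $\mathcal D$ be the convex hull of the vectors $(G(F),\mathbb E[X_1^2],\ldots,\mathbb E[X_K^2])$ with $F$ admissible. For every $\epsilon\in(0,1)$ there is $\eta>0$ such that the following holds. If $P$ and some $(g,e_1,\ldots,e_K)\in\mathcal D$ satisfy

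$$e_k\le P_k\ \text{ for all }k,\qquad g-\sum_ka_kP_k\ge V_K(a)-\eta, \tag{7}$$

then $\mathscr C(P,\sigma)$ $\epsilon$-needs $(n_1,\ldots,n_K)$ mass points for all sufficiently small $\sigma$.

*Proof.* See Appendix C. ∎

### B. The maximizers for the one-bit quantizer

Let $\mathcal T=\{0\}$. Scaling the inputs and $\sigma$ by a common positive factor does not change $Y$, so we may take $P_1=1$. Define

$$\Sigma_r=\Big\{a\in[0,\infty)^r:\sum_{k=1}^ra_kP_k=1\Big\},\qquad V_r^*=\min_{a\in\Sigma_r}V_r(a).$$

Let $\mathcal A_r$ be the set of minimizers. It is nonempty and compact by lower semicontinuity. Note that $a_1\le1$ on $\Sigma_r$. Also define the sets of *labels*

$$\Lambda_k=\{-2^{k-1},\,-2^{k-1}+2,\,\ldots,\,2^{k-1}\},\qquad|\Lambda_k|=2^{k-1}+1.$$

Thus $\Lambda_1=\{-1,1\}$, and $\Lambda_k$ consists of even integers for $k\ge2$. The sumset $\Lambda_1+\cdots+\Lambda_k$ consists of all odd integers of modulus less than $2^k$.

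**Proposition 3.** Let $1=P_1\gg P_2\gg\cdots\gg P_K$. There are positive constants $\rho_k$ and $\theta_k$ such that the following holds for every $r\in[1:K]$. All entries of every $a\in\mathcal A_r$ exceed $\frac12$. Under every $F\in\mathscr M_r(a)$ with $a\in\mathcal A_r$,

$$X_k=N_k+c_k,\qquad k\in[1:r],$$

where $c_k$ is a constant, $N_k$ has a probability mass function $p_k$ on $\Lambda_k$, and:

- **(a)** $\sum_kc_k=0$, and $|c_k|<\frac12$ for all $k$.
- **(b)** $p_k(\ell)>\rho_k$ for all $\ell\in\Lambda_k$.
- **(c)** For $k\ge2$ and even $\ell$ with $0\le\ell<2^{k-1}$, we have $p_k(\ell+2)<\theta_kp_k(\ell)$ and $p_k(-\ell-2)<\theta_kp_k(-\ell)$.

*Proof.* We use induction on $r$, choosing $\theta_r$, then $P_r$, and then $\rho_r$. The constants will satisfy $\frac14=\rho_1\ge\rho_2\ge\cdots$ and $\theta_{k+1}\le\theta_k/2$ for $k\ge2$. In addition, $\gamma_k=8\theta_{k+1}$ is taken so small that

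$$KH_b(\gamma_k)+\gamma_k\Big(K\log\frac2{\rho_k}+2K+6\Big)\le1. \tag{8}$$

In particular $\gamma_k\le\frac1{10}$. Property (c) gives $\Pr\{N_j\ne0\}<4\theta_j$, and therefore

$$\Pr\{N_j\ne0\text{ for some }j>k\}<\gamma_k. \tag{9}$$

For $r=1$ we have $\mathcal A_1=\{1\}$, and the only maximizer is uniform on $\{-1,1\}$.

Assume the statement for $r-1$, and fix $\theta_r$ as above. Let $P_r\to0$ along an arbitrary sequence, and choose any $a\in\mathcal A_r$ for each term. We suppress the sequence index and pass to subsequences freely. The word "eventually" refers to this sequence.

*Step 1: The prices.* We show that, along a subsequence, $(a_1,\ldots,a_{r-1})\to a'\in\mathcal A_{r-1}$ and $a_r\to\infty$.

For $b\in\mathcal A_{r-1}$, the vector $((1-\sqrt{P_r})b,\,1/\sqrt{P_r})$ eventually lies in $\Sigma_r$. Lemma 3(ii) therefore gives

$$\limsup V_r(a)\le V_{r-1}^*. \tag{10}$$

The first $r-1$ prices are bounded, so we may assume that $a\to(a',\alpha)$ with $\alpha\in[0,\infty]$ and $\sum_{k<r}a_k'P_k\le1$. By (6), (10) and lower semicontinuity, $V_{r-1}(a')\le V_{r-1}^*$.

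Raise the first entry of $a'$, if necessary, to obtain $a''\in\Sigma_{r-1}$. By monotonicity, $a''\in\mathcal A_{r-1}$. Take $F''\in\mathscr M_{r-1}(a'')$. It has $\mathbb E[X_1^2]>0$, so $a'\ne a''$ would imply $J(F'';a')>V_{r-1}^*$. Hence $a'=a''$.

Now apply Lemma 4 to $F''\delta_0$, with $x=2$ and $s=-1$. Its hypotheses hold because $S_{r-1}$ takes odd integer values, including $-1$, and the matrix is invertible by (9). If $\alpha$ were finite, the lemma would give $V_r(a',\alpha)>V_{r-1}^*$, contrary to (10) and lower semicontinuity. So $\alpha=\infty$.

In particular, all prices eventually exceed $\frac12$. Choose any $F\in\mathscr M_r(a)$ for each term. By Lemma 3(ii), we may assume that $F\to F'\delta_0$ with $F'\in\mathscr M_{r-1}(a')$. Let $c_k'$ and $p_k'$ describe $F'$ as in the induction hypothesis.

*Step 2: Separation and the main points.* Distinct points of $\operatorname{supp}F_k$ are at least $2$ apart. To see this, suppose that an open interval $I$ of length less than $2$ contains two of them. For fixed values of the other inputs, (A1) forces all the sums with $X_k\in I$ into $[1,\infty)$, or all into $(-\infty,-1]$. Replace $X_k$, on the event $\{X_k\in I\}$, by its conditional mean. This keeps (A1) and $Y_0$. It does not lower $G$, since the new input is a function of the old one. It strictly lowers $\mathbb E[X_k^2]$, contradicting optimality.

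Separation and weak convergence have the following consequences. For $k<r$ and $\ell\in\Lambda_k$, the distribution $F_k$ has a mass point $x_k(\ell)\to\ell+c_k'$, whose mass tends to $p_k'(\ell)$. Also, $F_r$ has a mass point $x_r(0)\to0$, whose mass tends to $1$. Call these the *main points*. Eventually, no other point lies between two consecutive main points. Since $\sum_kc_k'=0$, eventually $S_r$ has the sign of the sum of the labels whenever all inputs are main points.

For $k<r$, let $\mathcal E_k$ be the event that $X_j=x_j(0)$ for all $j\in[k+1:r]$. By (9) for $F'$, eventually $\Pr\{\mathcal E_k\}\ge1-\gamma_k$.

We record two estimates. They use only that the main points of $X_k$ have mass greater than $\rho_k$ and that $\Pr\{\mathcal E_k\}\ge\frac34$, for $k<r$. They therefore also apply to the modifications of $F$ made below. Write $q(x^j)=\Pr\{Y_0=1|X^j=x^j\}$.

First, if $1\le j\le r-2$ and $x^j$ consists of main points, then

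$$\frac{\rho_{j+1}}2\le q(x^j)\le1-\frac{\rho_{j+1}}2. \tag{11}$$

Indeed, the labels of $x^j$ sum to less than $2^j$ in modulus. On $\mathcal E_{j+1}$, the labels $2^j$ and $-2^j$ of $X_{j+1}$ therefore force the outputs $1$ and $0$, respectively. On the interval in (11), $|H_b'|\le\log(2/\rho_{j+1})$.

Second, suppose that a modification keeps (A1) but moves $\Pr\{Y_0=1\}$ away from $\frac12$ by $d\le\frac18$. Since $q(x_1(1))-q(x_1(-1))\ge\frac12$, we can restore (A2) by moving mass at most $2d$ between the main points of $X_1$. The objective is affine in $F_1$. Per unit of mass moved, $G$ changes by at most $K$ and $a_1\mathbb E[X_1^2]$ by at most $3$. Hence

$$\text{restoring (A2) lowers }J\text{ by at most }(2K+6)d. \tag{12}$$

*Step 3: For $k<r$, all mass points of $X_k$ are main points.* We use induction on $k$. Put $x^+=x_k(2^{k-1})>0$, and suppose that $\beta=\Pr\{X_k>x^+\}>0$. Replace $X_k$ by $\min\{X_k,x^+\}$. The support shrinks, so (A1) is kept. By separation, $a_k\mathbb E[X_k^2]$ falls by at least $4a_k\beta>2\beta$.

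The inputs $X_1,\ldots,X_{k-1}$ have only main points. So on $\{X_k>x^+\}\cap\mathcal E_k$, the output is $1$ both before and after the change. The output can therefore change only on $\{X_k>x^+\}\cap\mathcal E_k^c$. The resulting losses are as follows.

- For $j\ge k$, $H(Y_0|X^j)$ falls by at most $\beta H_b(\gamma_k)$, by (4) applied conditionally on $\{X_k>x^+\}$.
- For $1\le j<k$, each $q(x^j)$ moves by at most $\beta\gamma_k$. By (11), $H(Y_0|X^j)$ falls by at most $\beta\gamma_k\log(2/\rho_k)$.
- Restoring (A2) costs at most $(2K+6)\beta\gamma_k$, by (12).

By (8), these losses total at most $\beta$. Hence $J$ increases, a contradiction. Points below $x_k(-2^{k-1})$ are excluded in the same way.

*Step 4: The inputs lie exactly on shifted label sets.* For $k<r$, let $N_k$ be the label of $X_k$, and put $T=N_1+\cdots+N_{r-1}$. The values of $-T$ are precisely the midpoints between neighbors in $\Lambda_r$.

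Eventually $|S_{r-1}-T|<1$. By (A1), $T+X_r$ is then nonzero and has the sign of $S_r$. So $X_r$ is never a midpoint, and we may define $N_r$ as the element of $\Lambda_r$ nearest to $X_r$. It lies on the same side of every midpoint as $X_r$. Thus

$$S_r\text{ has the sign of }N_1+\cdots+N_r. \tag{13}$$

Set $c_k=x_k(0)$ for $k\ge2$, and $c_1=-(c_2+\cdots+c_r)$. Then $c_k\to c_k'$ for $k<r$ and $c_r\to0$, so (a) holds eventually. We claim that

$$X_k\ge N_k+c_k\ \text{ if }N_k\ge0,\qquad X_k\le N_k+c_k\ \text{ if }N_k\le0. \tag{14}$$

For $2\le k<r$, this follows from separation. For $k=1$, it follows from (A1) and (13), because $S_r=X_1-c_1$ on $\mathcal E_1$.

For $k=r$, separation shows that $x_r(0)$ is the only point with label $0$. Let $x$ be a point with label $\ell\ge2$. Choose $\ell_1=-1$ and nonpositive labels $\ell_k\in\Lambda_k$, $2\le k<r$, with $\sum_{k<r}\ell_k=1-\ell$. This is possible since $\ell\le2^{r-1}$. Then

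$$x\ge1-\sum_{k<r}x_k(\ell_k)\ge1-\sum_{k<r}(\ell_k+c_k)=\ell+c_r,$$

where the first inequality uses (13) and (A1), and the second uses (14) for $k<r$. Negative labels are symmetric, so (14) holds.

Now replace every $X_k$ by $N_k+c_k$. The new sum is an odd integer, so (A1) holds. By (13), the output is unchanged, so (A2) holds and $G$ does not fall. By (14), $|N_k+c_k|\le|X_k|$, with equality only when $X_k=N_k+c_k$. Optimality therefore forces $X_k=N_k+c_k$ for all $k$.

For $k<r$ we have $p_k\to p_k'$. The strict inequalities (b) and (c) thus hold eventually for these $k$.

*Step 5: Transmitter $r$ uses every label.* We treat the positive labels, the negative ones being symmetric. For odd $t$ with $1\le t<2^{r-1}$, put

$$\pi(t)=\Pr\{T=-t\}>0,\qquad q_t=\Pr\{N_r>t\}.$$

Note that $q_t\to0$, so eventually $H_b'(q_t)>0$, where $H_b'(0)=+\infty$.

We first show that $\pi$ is nonincreasing. Suppose that a mass function $f$ on the odd integers satisfies $f(t+2)\le\lambda f(t)$ for $t\ge1$. Suppose also that a mass function $p$ on the even integers satisfies $p(\ell+2)\le\theta p(\ell)$ for $\ell\ge0$. Then, for $t\ge1$,

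$$(f*p)(t+2)\le\lambda\sum_{\ell\le0}p(\ell)f(t-\ell)+\theta\sum_{\ell\ge2}p(\ell-2)f(t+2-\ell)\le(\lambda+\theta)(f*p)(t).$$

Start from $-N_1$, for which $\lambda=0$, and add $-N_2,\ldots,-N_{r-1}$. Since $\theta_2+\cdots+\theta_{r-1}\le1$, we obtain

$$\pi(t+2)\le\pi(t). \tag{15}$$

The entropy $H(Y_0|X^{r-1})$ equals $\sum_t\pi(t)H_b(q_t)$ plus a similar sum involving only the lower tails of $N_r$. Move a small mass $\beta$ of $N_r$ from $t-1$ to $t+1$. This keeps (A1), raises $q_t$ by $\beta$, and leaves the other tails in these sums unchanged. It raises $\mathbb E[X_r^2]$ by $4(t+c_r)\beta$.

By (11) and (12), the other entropies and the restoration of (A2) together cost at most $C\beta$, where

$$C=K\log(2/\rho_{r-1})+2K+6$$

is constant along the sequence. The same bound applies to the reverse move. Letting $\beta\to0$, optimality gives

$$\pi(t)H_b'(q_t)\le4a_r(t+c_r)+C\qquad\text{if }p_r(t-1)>0, \tag{16}$$

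$$\pi(t)H_b'(q_t)\ge4a_r(t+c_r)-C\qquad\text{if }p_r(t+1)>0. \tag{17}$$

Suppose that $p_r(t-1)>0$ but $p_r(t+1)=0$. By (16), $q_t>0$. Let $t'+1$ be the next label of positive mass. Then $t'\ge t+2$ and $q_{t'}=q_t$, so

$$4a_r(t'+c_r)-C\le\pi(t')H_b'(q_t)\le\pi(t)H_b'(q_t)\le4a_r(t+c_r)+C,$$

where the three inequalities are (17), (15) and (16). This implies $4a_r\le C$, which eventually fails. Since $p_r(0)>0$, every positive label eventually has positive mass.

Now (16) and (17) both hold for every $t$. For $t+2<2^{r-1}$, they combine with (15) to give

$$H_b'(q_{t+2})-H_b'(q_t)\ge\pi(t+2)H_b'(q_{t+2})-\pi(t)H_b'(q_t)\ge8a_r-2C\to\infty.$$

Hence $q_{t+2}/q_t\to0$, and so

$$\frac{p_r(t+3)}{p_r(t+1)}\le\frac{q_{t+2}}{q_t-q_{t+2}}\to0.$$

Also $p_r(2)/p_r(0)\to0$. Thus (c) holds eventually for $k=r$.

*Step 6: Choice of $P_r$ and $\rho_r$.* The sequences of powers, prices and maximizers were arbitrary. It follows that, for every sufficiently small $P_r$, the statement holds for all $a\in\mathcal A_r$ and all $F\in\mathscr M_r(a)$, with $p_r(\ell)>0$ in place of (b) for $k=r$.

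Fix any such $P_r$. By Lemma 3(i), these maximizers form a sequentially compact set. If some $p_r(\ell)$ tended to zero along a sequence of them, a limit would be a maximizer with $|\operatorname{supp}F_r|<|\Lambda_r|$, which is impossible. So (b) holds for some $\rho_r\in(0,\rho_{r-1}]$. ∎

### C. Return to the noisy channel

Fix $a\in\mathcal A_K$. By Proposition 3, Proposition 2 applies with $n_k=2^{k-1}+1$. Let $\eta$ be the number it provides for the given $\epsilon$.

The set $\Sigma_K$ is compact and convex, $\mathcal D$ is convex, and $g-\sum_kb_ke_k$ is affine in each of $b$ and $(g,e)$. The minimax theorem [15] therefore gives

$$V_K(a)=\min_{b\in\Sigma_K}\ \sup_{(g,e)\in\mathcal D}\Big(g-\sum_kb_ke_k\Big)=\sup_{(g,e)\in\mathcal D}\Big(g-\max_k\frac{e_k}{P_k}\Big).$$

Choose $(g,e)\in\mathcal D$ with $g-\kappa\ge V_K(a)-\eta$, where $\kappa=\max_ke_k/P_k$. By (A1), $\kappa>0$. Since $e_k\le\kappa P_k$ and $\sum_ka_k\kappa P_k=\kappa$, condition (7) holds for the power vector $\kappa P$.

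Hence $\mathscr C(\kappa P,\sqrt\kappa\,\sigma)$ $\epsilon$-needs $(n_1,\ldots,n_K)$ mass points for all small $\sigma$. Dividing the inputs by $\sqrt\kappa$ gives the same conclusion for $\mathscr C(P,\sigma)$. This proves Theorem 1. ∎

## V. Proof of Theorem 2

The quantizer has $M$ short bins placed far apart. By Lemma 4, the last transmitter must be able to reach each short bin from every value of the sum of the others. This forces its constellation to contain, approximately, a large difference set.

Let

$$B=Lm_1\cdots m_K,\qquad D=2^KB,\qquad\mathcal Z=\{D,D^2,\ldots,D^M\}.$$

The thresholds are $z-B$ and $z+B$ for $z\in\mathcal Z$, together with $0$ if $L$ is even. There are $L-1$ of them, and they are at least $2$ apart. Using sumset notation, define

$$\mathcal Z_1=\mathcal Z,\qquad\mathcal Z_k=\mathcal Z-(\mathcal Z_1+\cdots+\mathcal Z_{k-1}).$$

**Proposition 4.** For each $r\in[1:K]$ there is $a\in(0,\infty)^r$ such that every reduced $F\in\mathscr M_r(a)$ has the following properties.

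(i) $X_1$ has $L$ mass points, and the matrix $\Pr\{Y_0=y|X_1=x_1\}$ is invertible.

(ii) For every $k\le r$ and $z\in\mathcal Z_k$, the input $X_k$ has a mass point at distance less than $2^{k-1}B$ from $z$.

*Proof.* For $r=1$, take $a_1=1$. A reduced admissible input has exactly one mass point in each bin, and none at a threshold. This gives (i) and (ii).

Let $a'$ work for $r-1$, and let $a=(a',a_r)$ with $a_r\to\infty$. By Lemma 3(ii), every sequence of reduced maximizers has a subsequence converging to $F'\delta_0$, where $F'\in\mathscr M_{r-1}(a')$ is reduced.

Along this subsequence, (ii) eventually holds for $k<r$, since it asserts that finitely many open intervals have positive probability. The input $X_1$ has at most $L$ mass points. So eventually it has exactly $L$, and they converge to those of $F_1'$. Lemma 2, applied with $X_1$ fixed at each of these points, shows that the matrix in (i) converges to that of $F'$. It is therefore eventually invertible.

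We can thus fix $a_r$ so large that every reduced maximizer satisfies (i), and satisfies (ii) for $k<r$. Take such a maximizer, a value $s$ of $S_{r-1}$, and $z\in\mathcal Z$.

The numbers $x$ for which $|s'+x-\tau|<1$ for some value $s'$ of $S_{r-1}$ and some threshold $\tau$ form a set of length at most

$$2(L-1)m_1\cdots m_{r-1}<2B.$$

Some $x$ outside this set therefore satisfies $|s+x-z|<B$. By Lemma 4 and optimality, $X_r$ has a mass point $x'$ such that $s+x'$ lies in the bin centered at $z$. By (A1), $|x'-(z-s)|<B$.

By (ii) for $k<r$, every element of $\mathcal Z_1+\cdots+\mathcal Z_{r-1}$ is within $(2^{r-1}-1)B$ of some value $s$. This gives (ii) for $k=r$. ∎

It remains to count. Write $h\mathcal Z$ for the $h$-fold sumset, with $0\mathcal Z=\{0\}$. Induction gives, for $k\ge2$,

$$\mathcal Z_1+\cdots+\mathcal Z_{k-1}=2^{k-2}\mathcal Z-(2^{k-2}-1)\mathcal Z,\qquad\mathcal Z_k=2^{k-2}\mathcal Z-2^{k-2}\mathcal Z.$$

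So $\mathcal Z_k$ consists of the numbers $\sum_iv_iD^i$, with $\mathbf v$ as in the definition of $\nu_k$. Two such vectors differ by at most $2^K<D$ in each coordinate. Distinct vectors therefore give distinct multiples of $D$. Since $2^{k-1}B\le D/2$, the open intervals in (ii) are disjoint.

Let $a$ be given by Proposition 4 for $r=K$. Every reduced element of $\mathscr M_K(a)$ then has at least $(L,\nu_2,\ldots,\nu_K)$ mass points. Now let $F\in\mathscr M_K(a)$ be arbitrary, and apply Lemma 1 with $\sigma=0$. The resulting reduced distributions are admissible, and $J(F;a)$ is an average of their objective values. Those with positive weight are therefore maximizers. Their supports lie inside that of $F$, so the same lower bounds hold for $F$.

Proposition 2 now applies, and provides $\eta$ for the given $\epsilon$. Fix one maximizer, with second moments $e_1,\ldots,e_K$. Condition (7) holds on the nonempty open set of vectors $P$ with $P_k>e_k$ for all $k$ and $\sum_ka_k(P_k-e_k)<\eta$. This proves Theorem 2. ∎

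## VI. Conclusion

With a zero-threshold one-bit ADC, sufficiently unequal powers and sufficiently weak noise, parts of the boundary of the capacity region require a number of mass points that is exponential in the number of transmitters. For two transmitters the lower bound is exact. For a fixed number of transmitters, the worst case over $L$-bin quantizers, powers and noise levels has been determined up to a factor that does not depend on $L$.

For one bit and $K\ge3$, a gap remains between $2^{K-1}+1$ and $m_K$, starting with $5$ against $7$ for three transmitters. Our results also do not decide whether large constellations are needed when the powers are comparable.

## Appendix A: Proof of Lemma 1

We reduce the factors in the order $k=1,\ldots,K$. Suppose that $F_j$ has at most $m_j$ mass points for every $j<k$, and hold all factors except $F_k$ fixed.

Consider the probabilities $\Pr\{Y=y|X^{k-1}=x^{k-1}\}$ with $y\ge1$. There are at most $(L-1)m_1\cdots m_{k-1}=m_k-1$ of them, and each is an integral with respect to $F_k$. They determine the output distribution, $H(Y)$, and $H(Y|X^j)$ for $j<k$. Every other coordinate of $\mathbf g$ is the integral of a fixed function with respect to $F_k$.

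Richter's theorem [16] states that the integrals of finitely many integrable functions on a probability space are reproduced by some finitely supported probability measure on that space. Applying it on $\operatorname{supp}F_k$, we may assume that $F_k$ has finite support.

The mass functions on this support that preserve the above conditional probabilities form a polytope, on which $\mathbf g$ is affine. Including normalization, it has at most $m_k$ equality constraints. Each vertex thus has at most $m_k$ nonzero entries. Write $F_k$ as a convex combination of vertices, and continue with $k+1$ for each of them. ∎

## Appendix B: Proofs of Lemmas 2 and 3

We use the theorems of Skorokhod and Prokhorov and the portmanteau theorem [17].

*Lemma 2.* Realize $X_k^{(i)}\to X_k$ almost surely on a separate probability space for each $k$. Take the product of these spaces and a space carrying $Z$. By (A1), $\Gamma$ is almost surely constant near $S_r$, so $\Pr\{Y^{(i)}\ne Y_0\}\to0$. For each of these outputs, conditioning on its first $k$ inputs gives the same conditional law as conditioning on the first $k$ coordinates of the product space. The claim follows from (4). ∎

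*Lemma 3.* By lower semicontinuity and (6), $\liminf J(F^{(i)};a^{(i)})$ is at least $V_r(a)$ in case (i), and at least $V_{r-1}(a')$ in case (ii). Since $0\le G\le K\log L$, the second moments are bounded. In case (ii) we also have $\mathbb E[X_r^2]\to0$.

A subsequence therefore converges to a product distribution $F$ with finite second moments, and $F=F'\delta_0$ in case (ii). The limit satisfies (A1), because (A1) confines the sum to a closed set. By Lemma 2, it satisfies (A2), and $G(F^{(i)})\to G(F)$.

Second moments are lower semicontinuous. Along the subsequence, $\limsup J(F^{(i)};a^{(i)})$ is thus at most $J(F;a)$ in case (i), and at most $J(F';a')$ in case (ii). So the limit is a maximizer.

Applied to a maximizing sequence at fixed positive prices, the same argument shows that $\mathscr M_r(a)$ is nonempty. Applied to every subsequence in case (ii), it shows that $V_r(a^{(i)})\to V_{r-1}(a')$. ∎

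## Appendix C: Proof of Proposition 2

Write $V=V_K(a)$, and choose the weights

$$w_k=\sigma^3e^{1/(2\sigma^2)}+k-1.$$

For a product distribution $F$ with finite second moments, define

$$\begin{aligned}G_\sigma(F)&=\sum_kw_kI(X_k;Y|X^{k-1})-w_1\log L\\&=\sum_{k=1}^{K-1}H(Y|X^k)-w_1\big(\log L-H(Y)\big)-w_KH(Y|X^K),\end{aligned} \tag{18}$$

and put $J_\sigma(F)=G_\sigma(F)-\sum_ka_k\mathbb E[X_k^2]$.

*Claim 1.* If $F$ is admissible, then $G_\sigma(F)\to G(F)$ as $\sigma\to0$.

By (A1), $\Pr\{Y\ne Y_0\}\le2Q(1/\sigma)\le e^{-1/(2\sigma^2)}$. By (4), each entropy in (18) differs from its noiseless value by $O(\sigma^{-2}e^{-1/(2\sigma^2)})$, which is $o(1/w_K)$. Since $H(Y_0)=\log L$ and $H(Y_0|X^K)=0$, the claim follows.

*Claim 2.* If $\sigma_i\to0$ and $J_{\sigma_i}(F^{(i)})$ is bounded below, then along a subsequence $F^{(i)}$ converges to an admissible $F$, and $\limsup J_{\sigma_i}(F^{(i)})\le J(F;a)$.

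The sum of entropies in (18) is bounded, and all the subtracted terms are nonnegative. Hence the second moments, $w_1(\log L-H(Y))$ and $w_KH(Y|X^K)$ are bounded. Pass to a subsequence with limit $F$.

Fix $d\in(0,1)$ and $\tau\in\mathcal T$. The output reveals on which side of $\tau$ the noisy sum lies. So if $|s-\tau|<d$, then $H(Y|S_K=s)\ge H_b(Q(d/\sigma_i))\ge Q(d/\sigma_i)$. Under $F^{(i)}$, this gives

$$\Pr\{|S_K-\tau|<d\}\le\frac{H(Y|X^K)}{Q(d/\sigma_i)}=O\Big(\frac1{w_KQ(d/\sigma_i)}\Big)\to0.$$

By the portmanteau theorem, $F$ satisfies (A1). Since $w_1\to\infty$, we have $H(Y)\to\log L$, and Lemma 2 gives (A2). Finally, drop the last two terms of (18), and use Lemma 2 and the lower semicontinuity of second moments. This proves Claim 2.

Call $F$ *deficient* if $|\operatorname{supp}F_k|<n_k$ for some $k$. A limit of deficient distributions is deficient, and no element of $\mathscr M_K(a)$ is deficient. By Claim 2, there is therefore $\Delta>0$ such that, for all small $\sigma$,

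$$J_\sigma(F)\le V-\Delta\qquad\text{for every deficient }F. \tag{19}$$

Set $\eta=\epsilon\Delta/4$. Claim 2 also shows that, for all small $\sigma$,

$$J_\sigma(F)\le V+\eta\qquad\text{for every }F. \tag{20}$$

Suppose that (7) holds. Time-share the finitely many admissible distributions that form $(g,e_1,\ldots,e_K)$, and take the corner for the order $1,\ldots,K$. This meets the power constraints. By Claim 1, for all small $\sigma$,

$$\max_{R\in\mathscr C(P,\sigma)}\sum_kw_kR_k-w_1\log L-\sum_ka_kP_k\ge V-2\eta. \tag{21}$$

Let $R\in\mathscr C(P,\sigma)$ have weighted sum within $\eta$ of the maximum, and consider any distribution achieving $R$. Let $F^U=\prod_kF_{X_k|U}$, and let $\xi$ be the probability that $F^U$ is deficient. Then

$$V-3\eta\le\sum_kw_kR_k-w_1\log L-\sum_ka_kP_k\le\mathbb E\big[J_\sigma(F^U)\big]\le V+\eta-\xi\Delta,$$

where the first inequality follows from (21), the second from (3) and the power constraints, and the third from (19) and (20). Hence $\xi\le4\eta/\Delta=\epsilon$. ∎
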